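# Almost everywhere convergence of histogram estimators of Radon-Nikodym derivatives under strong mixing without rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a stationary strong mixing sequence of integrable random measures on $\mathbb R^d$ whose mean measures have Lebesgue densities. We prove that histograms on nonembedded partitions into convex sets of size $h_n$ converge almost surely, at almost every point, to the Radon-Nikodym derivative of the mean measures. The mixing coefficients may decrease arbitrarily slowly. No moments beyond the first, joint densities or continuity are required. The sequence $h_n$ decreases to zero and satisfies $nh_n^d\ge c(n/m)^\delta mh_m^d$ for $n\ge m$ and some $c,\delta>0$, which covers $h_n=n^{-\gamma}$, $0<\gamma<1/d$. When $nh_n^d$ is nondecreasing, this condition is also necessary. The convergence extends to continuous kernels with compact support.

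AMS Classification: 62G05, 62G20, 60F15

## 1 Introduction

Many functional estimation problems amount to estimating $\frac{d\mu}{d\nu}$, where $\nu=\mathrm E\xi$ and $\mu=\mathrm E\eta$ are the mean measures of two random measures (Jacob, Oliveira [11]). Bensaïd, Oliveira [2] studied the histogram for this problem with strong mixing samples and nonembedded partitions. They obtained almost complete convergence at each point, assuming a continuous derivative, exponential moments and geometrically decreasing mixing coefficients.

Some restriction on the dependence is unavoidable. Györfi, Lugosi [7] showed that kernel density estimators may fail for ergodic samples, and Adams, Nobel [1] that no density estimator is $L^1$ consistent for all of them. The positive result of Yakowitz, Györfi, Kieffer, Morvai [17] for ergodic regression uses a Lipschitz condition. Under strong mixing, pointwise or uniform convergence has been treated by Roussas [15], Bosq [3], Irle [10], Walk [16] and recently Lovas, Tukora [13], among many others. The strong laws of this kind that we know require a rate for the coefficients, or tie the bandwidth to them. For independent samples, Kozek, Leslie, Schuster [12] proved almost everywhere strong laws with only a first moment, under restrictions on the design and the bandwidth.

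Here we prove that, for absolutely continuous mean measures and the usual bandwidths, strong mixing by itself gives the strong law at almost every point. We also identify the bandwidths for which this is true, among those with $h_n$ nonincreasing and $nh_n^d$ nondecreasing. Unlike [2], we allow a null set of exceptional points. Section 5 shows that this cannot be avoided without a mixing rate.

The usual proofs bound the probability of an error and sum the bounds. This is impossible here, since the probability that $2^j$ consecutive observations all coincide need not be summable in $j$. We show instead that the volumes of certain bad sets at times $2^j$ are almost surely summable. The main tool is Lemma 2.2, which treats all time scales with one application of a Hilbert space covariance inequality, so that a single mixing coefficient appears. Comparing a block with its two halves is an idea used by Ibragimov [9] for variances. We also borrow the loss function of Huber [8], the stationary queue of Loynes [14] and the use of positivity in Etemadi [6].

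Our framework is the following. Let $\lambda$ be Lebesgue measure on $\mathbb R^d$. Let $(\xi_t,\eta_t)$, $t\in\mathbb Z$, be a strictly stationary sequence of pairs of nonnegative random measures. They are integrable, meaning that $\nu=\mathrm E\xi_0$ and $\mu=\mathrm E\eta_0$ are Radon measures, and we suppose $\mu\ll\nu\ll\lambda$. Write $\overline\xi_n$ and $\overline\eta_n$ for the averages over $t=1,\dots,n$. If $I_n(x)$ is the set of a partition $\Pi_n$ that contains $x$, the histogram is
$$f_n(x)=\frac{\overline\eta_n(I_n(x))}{\overline\xi_n(I_n(x))},$$
with value zero if the denominator vanishes. Three of the models listed in [2] are:

- Density estimation: $\xi=\lambda$ and $\eta=\delta_X$.
- Regression: $\xi=\delta_X$ and $\eta=Y\delta_X$. Treating $Y^+$ and $Y^-$ separately, our assumptions are that $X$ has a density and $\mathrm E|Y|<\infty$.
- Thinning: $\xi$ is a point process and $\eta$ consists of the retained points. The derivative is the retention probability.

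## 2 Assumptions and auxiliary results

For a stationary sequence $\zeta_t$, let $\alpha_m$ be the supremum of $|\mathrm P(A\cap A')-\mathrm P(A)\mathrm P(A')|$ over $A\in\sigma(\zeta_t,t\le0)$ and $A'\in\sigma(\zeta_t,t\ge m)$. Strong mixing means $\alpha_m\to0$. It implies ergodicity, and a pair of independent strong mixing sequences is strong mixing (see Bradley [4]).

We use the following conditions.

**(H1)** $h_n>0$ is nonincreasing and tends to zero.

**(H2)** There are $c_0,\delta\in(0,1]$ such that $nh_n^d\ge c_0(n/m)^\delta\,mh_m^d$ for all $n\ge m\ge1$.

**(P)** There is $C$ such that each $I\in\Pi_n$ is a convex Borel set with $\operatorname{diam}(I)\le Ch_n$ and $\lambda(I)\ge h_n^d/C$.

No relation between different partitions is assumed.

**Lemma 2.1** (Dehling, Philipp [5]) *Let $u$ and $v$ take values in a separable Hilbert space and be measurable with respect to $\sigma(\zeta_t,t\le0)$ and $\sigma(\zeta_t,t\ge m)$, respectively. Then*
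$$|\mathrm E\langle u,v\rangle-\langle\mathrm Eu,\mathrm Ev\rangle|\le15\,\alpha_m^{1/2}\|u\|_4\|v\|_4 .$$

If $F$ is a function of $(\zeta_t)_t$, we write $F[s]$ for the same function of $(\zeta_{t+s})_t$. If $F_j$ depends on the time block $(0,2^j]$, we write $F_j^-=F_j[-2^j]$ for its value on the preceding block.

**Lemma 2.2** *Let $\zeta_t$ be stationary and strong mixing. For $j\ge0$ let $H_j$ and $V_j$ be functions of $\zeta_1,\dots,\zeta_{2^j}$, with values in $\mathbb R$ and in a separable Hilbert space, and put $G_j=|V_j|^2$. Suppose there are constants $C_0\ge1$, $c>0$ and $\gamma_j\in[0,1]$ such that*

a) *$0\le H_j\le C_0$, $\;G_j\le C_0$, $\;|G_j[1]-G_j|\le C_02^{-j}$ and $|V_j[1]-V_j|^2\le C_02^{-j}$;*

b) *$H_{j+1}[-2^j]\le\frac12(H_j^-+H_j)-c\,(G_j^-+G_j)+\gamma_j\langle V_j^-,V_j\rangle$;*

c) *$|\mathrm E(AV_j)|^2\le\frac c{16}\mathrm E(A^2G_j)$ for every $A\in[0,1]$ measurable with respect to $\sigma(G_i[s],\,i\ge0,\,s\in\mathbb Z)$.*

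*Then $\sum_jG_j[t_j]<\infty$ almost surely, for every sequence of integers $t_j=O(2^j)$.*

Proof : Define the averages
$$g_j^+=2^{-j}\sum_{0\le s<2^j}G_j[s],\qquad g_j^-=2^{-j}\sum_{0\le s<2^j}G_j[-2^j-s],\qquad g_j=g_j^-+g_j^+ .$$
Fix an integer $J$ and $\kappa>0$ with $e^{12\kappa C_0}\le2$. For $0\le j\le J+1$ put
$$A_j^\pm=\exp\Big(-\kappa\sum_{i=j}^Jg_i^\pm\Big),\qquad W_j=A_j^-A_j^+,\qquad\Delta=1-\mathrm EW_0 .$$
The weight $A_j^-$ depends only on times $t\le0$, and $A_j^+$ only on times $t\ge1$. Both increase with $j$. In the sums below, indices stay between $0$ and $J$.

By a), a shift of at most $3\cdot2^j$ changes $\sum_{i\ge j}g_i^\pm$ by at most $6C_0$. It therefore changes each of $A_j^-,A_j^+,W_j$ by a factor at most 2. If $A$ is any of these three weights, stationarity gives
$$\mathrm E(A\,G_j[s])\le2\,\mathrm E(A\,G_j[s']),\qquad|s-s'|\le3\cdot2^j.\tag{1}$$
Since $z\le e^z-1\le2z$ on $[0,1]$, we also have
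$$\kappa W_jg_j\le W_{j+1}-W_j\le2\kappa W_jg_j,\qquad\kappa A_j^\pm g_j^\pm\le A_{j+1}^\pm-A_j^\pm.\tag{2}$$
We multiply b) by $W_j$, take expectations and sum over $j$. There are three kinds of terms.

*The terms in $G$.* By (1) and (2),
$$\sum_j\mathrm E\,W_j(G_j^-+G_j)\ge\frac12\sum_j\mathrm E\,W_jg_j\ge\frac\Delta{4\kappa}.\tag{3}$$

*The terms in $H$.* Put $e_j=\frac12\mathrm E\,W_j(H_j^-+H_j)$. By stationarity,
$$e_{j+1}=\tfrac12\mathrm E\,H_{j+1}[-2^j]\big(W_{j+1}[2^j]+W_{j+1}[-2^j]\big),$$
and hence
$$e_{j+1}-\mathrm E\,W_jH_{j+1}[-2^j]\le C_0\,\mathrm E(W_{j+1}-W_j)+C_02^j\,\mathrm E|W_{j+1}[1]-W_{j+1}|.$$
The difference $g_i[1]-g_i$ is a sum of four terms $\pm2^{-i}G_i[s]$ with $-2^{i+1}<s\le2^i$. Using (1),
$$\mathrm E|W_{j+1}[1]-W_{j+1}|\le2\kappa\sum_{i>j}\mathrm E\,W_i|g_i[1]-g_i|\le16\kappa\sum_{i>j}2^{-i}\,\mathrm E\,W_ig_i .$$
Multiplied by $2^j$ and summed over $j$, this is at most 16, by (2). Telescoping gives
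$$\sum_j\big(e_j-\mathrm E\,W_jH_{j+1}[-2^j]\big)\le18C_0.\tag{4}$$

*The inner products.* Their sum is $\mathrm E\langle u,v\rangle$, where
$$u=(\gamma_jA_j^-V_j^-)_{j\le J},\qquad v=(A_j^+V_j)_{j\le J}$$
belong to the direct sum of the Hilbert spaces. We have $|v|^2\le Y:=\sum_jA_j^+G_j$, and (1), (2) give $\mathrm EY\le2\Delta/\kappa$.

For $j\le i$, shift the product $A_j^+G_jG_i$ by $s$ and average over $0\le s<2^j$. By a),
$$\mathrm E\,A_j^+G_jG_i\le2\,\mathrm E\,A_j^+g_j^+\,(G_i+C_02^{j-i}).$$
As $\kappa\sum_{j\le i}A_j^+g_j^+\le A_{i+1}^+\le2A_i^+$, it follows that
$$\mathrm EY^2\le2\sum_{j\le i}\mathrm E\,A_j^+G_jG_i\le\frac8\kappa\,\mathrm EY+\frac{8C_0}\kappa\le\frac{17}{\kappa^2}.$$
Condition c) gives $|\mathrm Ev|^2\le\frac c{16}\mathrm EY\le c\Delta/(8\kappa)$. The same bounds hold for $u$, shifting by $-s$ instead.

To create a gap between $u$ and $v$, note that $|V_j[m]-V_j|\le m(C_02^{-j})^{1/2}$ and $|A_j^+[m]-A_j^+|\le2\kappa C_0m2^{-j}$. So $|v[m]-v|\le C_1m$, where $C_1$ depends only on $C_0$. Lemma 2.1, applied to $u$ and $v[m]$, yields
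$$\mathrm E\langle u,v\rangle\le C_1m\sqrt{2/\kappa}+\frac{c\Delta}{8\kappa}+\frac{75\,\alpha_m^{1/2}}\kappa.\tag{5}$$

Combining b) with (3), (4) and (5),
$$\frac c8\,\Delta\le18C_0\kappa+C_1m\sqrt{2\kappa}+75\,\alpha_m^{1/2}.$$
As $J\to\infty$, the limit of $\Delta$ is at least $\mathrm P(\sum_jg_j=\infty)$. Letting $\kappa\to0$ and then $m\to\infty$ shows that this probability is zero.

Finally, fix $\kappa$ and define the weights with $J=\infty$. Then $A_j^+\ge A_0^+>0$ almost surely. Inequality (1) holds for shifts of order $2^j$ with a larger constant $C'$, so
$$\sum_j\mathrm E\,A_j^+G_j[t_j]\le C'\sum_j\mathrm E\,A_j^+g_j^+\le C'/\kappa .$$
The result follows. ■

The next lemma reduces integrable random measures to bounded ones. From now on $B=[0,1)^d$.

**Lemma 2.3** *Let $\eta_t$ be stationary strong mixing random measures on $B$ with $\mathrm E\eta_0(B)<1$. There are stationary strong mixing random measures $\widetilde\eta_t$, with $\widetilde\eta_t(B)\le1$ and the same mean measure, and a stationary ergodic random set $Z\subset\mathbb Z$ of positive density, such that*
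$$\sum_{s<t\le s'}\widetilde\eta_t=\sum_{s<t\le s'}\eta_t\qquad\text{for all }s<s'\text{ in }Z.\tag{6}$$

Proof : Following [14], put $z_t=\sup_{k\ge0}\sum_{t-k<s\le t}(\eta_s(B)-1)$. This is finite and satisfies $z_t=(z_{t-1}+\eta_t(B)-1)^+$. Let $Z=\{t:z_t=0\}$. If $Z$ were almost surely empty, $z_t$ would tend to $-\infty$. By ergodicity, $Z$ has positive density.

Starting from $\beta_t=0$ at times $t\in Z$, define
$$\widetilde\eta_t=\frac{\beta_{t-1}+\eta_t}{\max(1,\ \beta_{t-1}(B)+\eta_t(B))},\qquad\beta_t=\beta_{t-1}+\eta_t-\widetilde\eta_t .$$
This is consistent because $\beta_t(B)=z_t$, and it gives (6). The ergodic theorem along $Z$ shows that the mean measures agree.

Each $\widetilde\eta_t$ is a function of $\eta_s$, $s\le t$. If the recursion is restarted from zero at time $m$, the mass of the new $\beta_t$ stays below $z_t$. So it reproduces $\widetilde\eta_t$ for all $t>2m$ whenever $Z$ meets $[m,2m]$. The coefficient of $\widetilde\eta$ at lag $2m+1$ is thus at most $\alpha_m+2\mathrm P(Z\cap[m,2m]=\emptyset)$, which tends to zero. ■

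## 3 Bounded random measures on dyadic cubes

In this section $\eta_t$ are stationary strong mixing random measures on $B$, with $\eta_t(B)\le1$ and mean measure $\mu=f\lambda$. Let $\mathcal D_j$, $j\ge0$, be partitions of $B$ into dyadic cubes of volume $w_j$, where $w_j$ is nonincreasing and tends to zero. Put $a_j=2^jw_j$ and suppose that, for some $c_1\in(0,1]$ and $L\in(1,2]$,
$$a_i\ge c_1L^{i-j}a_j,\qquad i\ge j.\tag{7}$$
Write $N_j=\sum_{t=1}^{2^j}\eta_t$, and $N_j'$ for the same sum formed from an independent copy of the sequence.

For an integer $b\ge1$, let $U_j$ be the set of points whose cubes in $\mathcal D_0,\dots,\mathcal D_j$ all satisfy $\mu(I)\le b\lambda(I)$. These sets decrease with $j$. We fix the constants
$$\sigma=1-1/L,\qquad K=256/\sigma,\qquad M=4Kb/c_1^2 .$$

**Lemma 3.1** *For $\varepsilon>0$, let $E_j$ be the union of the cubes $I\in\mathcal D_j$, $I\subset U_j$, such that*
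$$N_j(I)>Ma_j\qquad\text{or}\qquad|N_j(I)-N_j'(I)|>\varepsilon a_j .$$
*Then $\sum_j\lambda(E_j[t_j])<\infty$ almost surely, whenever $t_j=O(2^j)$.*

Proof : We apply Lemma 2.2 to the pair formed by the sequence and its copy. Put $\ell_j=Kb\max_{i\le j}L^{j-i}a_i$. By (7) and $a_{j+1}\le2a_j$,
$$Kb\,a_j\le\ell_j\le Kb\,a_j/c_1,\qquad\Lambda_j:=\ell_{j+1}/\ell_j\in[L,2].$$
For $p\ge0$ let
$$\varphi(p)=\min_{z\in\mathbb R}\big(z^2/2+|p-z|\big)$$
be Huber's function. It is increasing, and the minimum is attained at $z=p\wedge1$. Let $\tau$ be the projection of $\mathbb R$ onto $[-2,2]$. For a cube $I$ put
$$y=\frac{N_j(I)}{\ell_j},\qquad p=\Big(y-\frac{K2^j\mu(I)}{\ell_j}\Big)^+,\qquad\chi=p\wedge1,$$
and define $y',p',\chi'$ from $N_j'$ in the same way. Set
$$\Phi_j(I)=\ell_j\Big(\varphi(p)+\varphi(p')+\frac\sigma{32}\tau(y-y')^2\Big),\qquad v_j(I)=\ell_j^{1/2}\Big(\chi,\ \chi',\ \frac{\sqrt\sigma}4\tau(y-y')\Big).$$
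For $r\ge j$, let $I$ range over the cubes of $\mathcal D_r$ contained in $U_j$, and define
$$H_{j,r}=2^{-j}\sum_I\Phi_j(I),\qquad V_{j,r}=2^{-j/2}(v_j(I))_I,\qquad G_{j,r}=|V_{j,r}|^2 .$$
These cubes satisfy $K2^j\mu(I)\le\ell_j$, so $p\ge y-1$ and $p'\ge y'-1$.

*Joining two time blocks.* Fix one such cube and write $\Lambda=\Lambda_j$. The value of $p$ at level $j+1$ on the block $(-2^j,2^j]$ is at most $(p^-+p)/\Lambda$. Taking $z=(\chi^-+\chi)/\Lambda$ in the definition of $\varphi$,
$$\Lambda\varphi\Big(\frac{p^-+p}\Lambda\Big)\le\varphi(p^-)+\varphi(p)-\frac\sigma2\big((\chi^-)^2+\chi^2\big)+\frac{\chi^-\chi}\Lambda .$$
The same holds with primes. With $D=y-y'$, we also have
$$\frac\Lambda2\,\tau\Big(\frac{D^-+D}\Lambda\Big)^2\le\frac{(\tau(D^-)+\tau(D))^2}{2\Lambda}+4\big((\chi^-)^2+\chi^2+(\chi'^-)^2+\chi'^2\big).$$
This is clear if $|D^-|,|D|\le2$. Otherwise one of the four values of $y$ exceeds 2, the corresponding $\chi$ equals 1, and the left side is at most 4.

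Multiply the last inequality by $\sigma/16$, add the two inequalities for $\varphi$, and sum over the cubes. Since $U_{j+1}\subset U_j$ and $\Phi_{j+1}\ge0$, we obtain, for $r>j$,
$$H_{j+1,r}[-2^j]\le\frac{H_{j,r}^-+H_{j,r}}2-\frac\sigma8(G_{j,r}^-+G_{j,r})+\frac{\langle V_{j,r}^-,V_{j,r}\rangle}{2\Lambda_j}.\tag{8}$$

*Dividing a cube.* Let $I\in\mathcal D_j$, $I\subset U_j$, and index by $i$ its subcubes in $\mathcal D_r$. If all $p_i\le1$, then $\sum_i\varphi(p_i)=\frac12\sum_i\chi_i^2$. Otherwise $\sum_i\chi_i^2\ge1$ and
$$\sum_i\varphi(p_i)\le\sum_iy_i=y\le p+1\le\varphi(p)+\tfrac32 .$$
In both cases $\sum_i\varphi(p_i)\le\varphi(p)+\frac32\sum_i\chi_i^2$. The last term of $\Phi_j$ is half the square of the last coordinate of $v_j$. Hence
$$H_{j,r}\le H_{j,j}+\tfrac32G_{j,r}.\tag{9}$$

*Averaging over partitions.* Put $\rho=1-\sigma/12$ and $\pi_k=(1-\rho)\rho^k$, and define
$$H_j=\sum_{r\ge j}\pi_{r-j}H_{j,r},\qquad V_j=\big(\pi_{r-j-1}^{1/2}V_{j,r}\big)_{r>j},\qquad G_j=|V_j|^2 .$$
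By (9),
$$\sum_{r>j}\pi_{r-j-1}H_{j,r}=H_j+(1-\rho)\sum_{r>j}\pi_{r-j-1}(H_{j,r}-H_{j,j})\le H_j+\frac\sigma8G_j .$$
Averaging (8) with the weights $\pi_{r-j-1}$ now gives condition b) of Lemma 2.2, with $c=\sigma/16$.

For a), both $\Phi_j(I)$ and $|v_j(I)|^2$ are at most $2(N_j(I)+N_j'(I))$. The coordinates of $\ell_j^{-1/2}v_j(I)$ lie in $[-1,1]$, and this vector is 2-Lipschitz in $(y,y')$ for the $\ell^1$ norms. A shift by one time unit changes each of $N_j,N_j'$ by at most 2 in total variation. Thus a) holds with $C_0=16$.

For c), exchanging the two copies leaves every $G_i[s]$ unchanged and reverses the sign of the third coordinates of $V_j$. These coordinates therefore contribute nothing to $\mathrm E(AV_j)$. For the others, Markov's inequality gives $\mathrm P(\chi>0)\le1/K$. Hence $(\mathrm EA\chi)^2\le K^{-1}\mathrm EA^2\chi^2$, and $K^{-1}=c/16$.

Lemma 2.2 gives $\sum_jG_j[t_j]<\infty$ almost surely. A cube of $\mathcal D_j$ has at most $2/c_1$ subcubes in $\mathcal D_{j+1}$. If it lies in $E_j$, one of these has $y>2$ or $|y-y'|>\varepsilon c_1^2/(2Kb)$. On that subcube, $|v_j|^2$ is at least a fixed multiple of $\ell_j\ge2^jw_j$. So $\lambda(E_j)$ is at most a constant times $G_{j,j+1}\le G_j/\pi_0$. ■

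Lemma 3.1 controls the fluctuations. To identify the limit, we must show that little mass lies in the overloaded cubes.

For this we use random nested time blocks. Let $\epsilon_0,\epsilon_1,\dots$ be independent fair bits, independent of the sample, and put $s_j=\sum_{i<j}\epsilon_i2^i$. The blocks $(-s_j,2^j-s_j]$ increase with $j$ and contain time 1. Let
$$P_j=2^{-j}N_j[-s_j],\qquad\mathcal G_j=\sigma\big((\eta_{t-s_j})_{t\in\mathbb Z},\ (\epsilon_i)_{i\ge j}\big).$$
The $\sigma$-algebras $\mathcal G_j$ decrease. By stationarity, $s_j$ is uniform on $\{0,\dots,2^j-1\}$ and independent of $\mathcal G_j$, so $\mathrm E(\eta_1\mid\mathcal G_j)=P_j$. Define the measure $\mathrm Q(d\omega,dx)=\eta_1(dx)\mathrm P(d\omega)$, which has mass at most 1. Then
$$\int F\,d\mathrm Q=\mathrm E\int F\,dP_j\tag{10}$$
for every $F\ge0$ measurable with respect to the product of $\mathcal G_j$ and the Borel $\sigma$-algebra.

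**Lemma 3.2** *We have*
$$\lim_{k\to\infty}\limsup_{J\to\infty}\ \mathrm E\sum_{I\in\mathcal D_J}P_J(I)\,\mathbb I_{\{P_J(I)>k\mu(I)\}}=0 .$$

Proof : Fix $J$ and $k>1$. Let $I$ be the cube of $\mathcal D_J$ containing $x$ and put $R_j=P_j(I)/\mu(I)$, $j\le J$. These ratios are positive and finite $\mathrm Q$-almost everywhere. We bound $\mathrm Q(R_J>k^2)$.

Decomposing according to the largest $j$ with $R_j\le k$ and using (10),
$$\mathrm Q\big(R_J>k^2,\ \min_jR_j\le k\big)\le k\sum_I\mu(I)\,\mathrm P\big(P_J(I)>k^2\mu(I)\big)\le1/k .$$
The cubes with $\mu(I)<w_J/k$ also have total $\mathrm Q$-measure at most $1/k$. On the rest of $\{R_J>k^2\}$ all $R_j$ exceed $k$. There, as $P_0(I)\le1$,
$$\sum_{j<J}\mathbb I_{\{R_j>k\}}\log\frac{2R_{j+1}}{R_j}=\log\frac{2^JP_J(I)}{P_0(I)}\ge\log a_J\ge J\log L-O(1).\tag{11}$$

Write $2P_{j+1}=P_j+P_j^*$, where $P_j^*$ is the average over an adjacent block. The summands on the left of (11) are nonnegative. By (10) and $\log(1+z)\le\sqrt z$, the $\mathrm Q$-integral of the $j$th is at most
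$$\mathrm E\sum_I\sqrt{P_j(I)}\,\mathbb I_{\{P_j(I)>k\mu(I)\}}\sqrt{P_j^*(I)} .$$
This is the expected inner product of two vectors of norm at most 1. Condition on the bits, and delete from $P_j^*$ the $m=\lfloor2^{j/2}\rfloor$ observations nearest to the other block. This moves the second vector by at most $(m2^{-j})^{1/2}$. The coordinates of the two vectors have means at most $\sqrt{\mu(I)/k}$ and $\sqrt{\mu(I)}$. By Lemma 2.1, the expectation is at most
$$k^{-1/2}+15\,\alpha_m^{1/2}+(m2^{-j})^{1/2}.$$
The last two terms do not depend on $J$ and tend to zero with $j$. Markov's inequality in (11) gives
$$\limsup_J\mathrm Q(R_J>k^2)\le\frac2k+\frac1{\sqrt k\,\log L}.\qquad■$$

**Lemma 3.3** *There are integrable functions $\psi_k\ge0$, decreasing to zero almost everywhere, such that for $j\ge k$ and $I\in\mathcal D_j$, $I\subset U_j$,*
$$2^{-j}\,\mathrm E\big(N_j(I)\,\mathbb I_{\{N_j(I)>Ma_j\}}\big)\le\int_I\psi_k\,d\lambda .$$

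Proof : Let $S_j$ be the union of the cubes $I\in\mathcal D_j$, $I\subset U_j$, with $P_j(I)>Mw_j$. Applying Lemma 3.1 conditionally on the bits, $\sum_j\lambda(S_j)<\infty$ almost surely. In particular $\mathrm E\lambda(S_j)\to0$. The cubes of $S_j$ with $P_j(I)\le k\mu(I)$ have total $P_j$-mass at most $kb\lambda(S_j)$. So (10) and Lemma 3.2 give
$$\mathrm Q(x\in S_j)\longrightarrow0.\tag{12}$$

Let $T_j=(S_j\cap U_{j+1})\setminus S_{j+1}$. This is a $\mathcal G_j$-measurable union of cubes $I\in\mathcal D_{j+1}$, each satisfying $P_j(I)\le2P_{j+1}(I)\le2M\lambda(I)$. Hence $P_j(T_j)\le2M\lambda(S_j)$. The event $F_j=\{\sum_{i\ge j}\lambda(S_i)\le1\}$ belongs to $\mathcal G_j$, so by (10)
$$\sum_j\mathrm Q(F_j,\ x\in T_j)\le2M\,\mathrm E\sum_j\lambda(S_j)\mathbb I_{F_j}\le2M .$$
Almost surely $F_j$ occurs for all large $j$. Thus, $\mathrm Q$-almost everywhere, $x\in T_j$ only finitely often.

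If in addition $x\in S_j$ infinitely often, then $x$ lies in every $U_j$, and therefore $x\in S_j$ for all large $j$. By (12), this has $\mathrm Q$-measure zero. Consequently the measures
$$\mu_k(\cdot)=\mathrm Q\Big(x\in\cdot\,,\ x\in\bigcup_{j\ge k}S_j\Big)\le\mu$$
decrease to zero. By (10), their densities $\psi_k$ have the required property. ■

For $z\in\mathbb Z^d$, let $I_j^z(x)$ be the cube of $\mathcal D_j$ containing $x$, translated by $w_j^{1/d}z$.

**Proposition 3.4** *For almost every $x\in B$, almost surely, for all $z\in\mathbb Z^d$ and $l\in\mathbb Z$,*
$$Y_j:=a_j^{-1}N_j[l2^j]\big(I_j^z(x)\big)\longrightarrow f(x).$$

Proof : Fix $z$ and $l$. The set of $x$ with $I_j^z(x)\subset E_j[l2^j]$ has measure at most $\lambda(E_j[l2^j])$. Apply Lemma 3.1, the Borel-Cantelli lemma for $\lambda$, and Fubini's theorem. For almost every $x$, almost surely, this inclusion holds only finitely often, for every integer $b$ and every rational $\varepsilon>0$.

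We may also suppose that $x$ is interior to $B$, that it is a Lebesgue point of $f$ and of every $\psi_k$, and that $\psi_k(x)\to0$, again for every $b$. The ratios $\mu(I)/\lambda(I)$ are then bounded over the dyadic cubes whose distance to $x$ is at most $|z|$ times their side. So we can choose $b$ such that $I_j^z(x)\subset U_j$ for all large $j$.

Let $Y_j'$ be the independent copy of $Y_j$. Almost surely $Y_j\le M$ for large $j$, and $Y_j-Y_j'\to0$. Integrating $Y_j\wedge M-Y_j'\wedge M$ over the copy, we get
$$Y_j-\mathrm E(Y_j\wedge M)\longrightarrow0\quad\text{almost surely}.$$
Now $\mathrm EY_j\to f(x)$. By Lemma 3.3, $\limsup_j\mathrm E(Y_j-M)^+\le\psi_k(x)$ for every $k$. Hence $\mathrm E(Y_j\wedge M)\to f(x)$. ■

## 4 Convergence of the estimator

We first describe the empirical measure near a typical point, without reference to partitions.

**Theorem 4.1** *Let $\eta_t$ be a strictly stationary strong mixing sequence of integrable random measures on $\mathbb R^d$ with mean measure $f\lambda$. Suppose* **(H1)** *and* **(H2)**. *Then, for almost every $x$, almost surely,*
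$$\frac1{h_n^d}\int g\Big(\frac{y-x}{h_n}\Big)\,\overline\eta_n(dy)\longrightarrow f(x)\int g\,d\lambda\tag{13}$$
*for all continuous $g$ with compact support. Moreover, for every $C>0$,*
$$\sup_A\ h_n^{-d}\,\big|\overline\eta_n(A)-f(x)\lambda(A)\big|\longrightarrow0,\tag{14}$$
*where $A$ ranges over the convex Borel subsets of the ball with centre $x$ and radius $Ch_n$.*

Proof : The statement is local and homogeneous. So we may suppose that $\eta_t$ is carried by $B$, that $\mathrm E\eta_0(B)<1$, that $x$ is interior to $B$ and that $h_1\le1$. Take $\widetilde\eta_t$ and $Z$ from Lemma 2.3, and form $N_j$ from $\widetilde\eta_t$.

Fix an integer $r\ge2$. Let the cubes of $\mathcal D_j$ have as side the largest power of 2 not exceeding $2^{-r}h_{2^{j+r+1}}$. Then **(H2)** implies (7) with $L=2^\delta$, so Proposition 3.4 applies.

For $2^{j+r}\le n<2^{j+r+1}$, the side of these cubes is at most $2^{-r}h_n$. By **(H2)** it is at least a multiple of $h_n$ that does not depend on $n$. Put $q=\lfloor n2^{-j}\rfloor$. By the ergodic theorem, for large $j$ the set $Z$ meets each block $(l2^j,(l+1)2^j]$ with $-1\le l\le2^{r+1}$. Then (6) and positivity give
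$$\sum_{l=1}^{q-2}N_j[l2^j]\ \le\ n\,\overline\eta_n\ \le\ \sum_{l=-1}^{q+1}N_j[l2^j].$$
On each side, the number of blocks divided by $n2^{-j}$ is within $3\cdot2^{-r}$ of 1.

Let $g\ge0$. The support of $g((\cdot-x)/h_n)$ is covered by cubes $I_j^z(x)$ with $z$ in a finite set independent of $n$. By Proposition 3.4, each of these cubes receives mass $(f(x)+o(1))a_j$ from each of the blocks above. So, up to $o(1)$, the left side of (13) lies between $(1-3\cdot2^{-r})f(x)$ times a lower Riemann sum of $g$ and $(1+3\cdot2^{-r})f(x)$ times an upper one. Both sums have mesh at most $2^{-r}$. Letting $r\to\infty$ proves (13), with exceptional sets that do not depend on $g$.

By (13), the measures $h_n^{-d}\overline\eta_n(x+h_n\,\cdot)$ converge vaguely to $f(x)\lambda$, and hence converge on each fixed cube. The boundary of a convex subset of a fixed ball meets $O(k^{d-1})$ cubes of the grid with side $1/k$, uniformly in the subset. Inner and outer approximation by such cubes gives (14). ■

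**Theorem 4.2** *Let $(\xi_t,\eta_t)$ be a strictly stationary strong mixing sequence of integrable random measures on $\mathbb R^d$ with $\mu\ll\nu\ll\lambda$. Suppose* **(H1)**, **(H2)** *and* **(P)**. *Then, for $\nu$-almost every $x$,*
$$f_n(x)\longrightarrow\frac{d\mu}{d\nu}(x)\quad\text{almost surely}.$$
*The same holds for the ratio of kernel estimators with bandwidth $h_n$, for any continuous kernel with compact support and nonzero integral.*

Proof : By (14) and **(P)**, the numerator and denominator of $f_n(x)$, divided by $\lambda(I_n(x))$, converge to $\frac{d\mu}{d\lambda}(x)$ and $\frac{d\nu}{d\lambda}(x)$. The second limit is positive $\nu$-almost everywhere. For kernels use (13). ■

In density estimation, Fubini's and Scheffé's theorems turn this into almost sure $L^1$ convergence. By [1], strong mixing therefore cannot be weakened to ergodicity.

Embedded partitions of a general space reduce to the case $d=1$.

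**Corollary 4.3** *Let $(\xi_t,\eta_t)$ be stationary, strong mixing and integrable on a compact metric space, with $\mu\ll\nu\ll\lambda_0$ for some probability measure $\lambda_0$. Let $\Pi_n$ be embedded finite Borel partitions with maximal diameter tending to zero and $h_n/C\le\lambda_0(I)\le Ch_n$ for $I\in\Pi_n$. Suppose* **(H1)** *and* **(H2)** *with $d=1$. Then $f_n(x)\to\frac{d\mu}{d\nu}(x)$ almost surely, for $\nu$-almost every $x$.*

Proof : Assign to each set $I$ an interval of length $\lambda_0(I)$, so that the intervals form embedded partitions of $[0,1)$. Let $T(x)$ be the limit of the left endpoints of the intervals assigned to $I_n(x)$. Then $T$ carries $\lambda_0$ to Lebesgue measure, and each $I$ is the inverse image of its interval up to a $\lambda_0$-null set.

Apply (14) and Lebesgue's differentiation theorem to the image measures. This gives $(\overline\eta_n-\mu)(I_n(x))/\lambda_0(I_n(x))\to0$ almost surely, for $\lambda_0$-almost every $x$. By martingale convergence, $\mu(I_n(x))/\lambda_0(I_n(x))\to\frac{d\mu}{d\lambda_0}(x)$. The same argument applies to $\xi$. ■

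## 5 Necessity of the conditions

Both examples below concern density estimation, so $\xi_t=\lambda$ and $\eta_t=\delta_{X_t}$. Take independent identically distributed pairs $(U_i,\tau_i)$, where $\tau_i$ is a positive integer with finite mean and $\mathrm P(\tau_i=1)>0$. Let $X_t$ take the values $U_i$ in turn, holding $U_i$ for $\tau_i$ time units, with the initial period chosen to make the sequence stationary. The current value and the remaining holding time form an aperiodic positive Harris recurrent Markov chain. So $X_t$ is absolutely regular, and in particular strong mixing (see [4]).

**Theorem 5.1** *Suppose* **(H1)** *and* **(P)**, *and that $v_n=nh_n^d$ satisfies $v_n\ge c_2v_m$ for all $n\ge m$ and some $c_2>0$. If* **(H2)** *fails, there is a stationary strong mixing sequence $X_t$, uniformly distributed on $B$, such that for every $x$ interior to $B$,*
$$\limsup_nf_n(x)=+\infty\quad\text{almost surely}.$$

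Proof : If $v_{qn}\ge2v_n$ held for some integer $q\ge2$ and all large $n$, iteration would give **(H2)**. So, with $q_k=2^{4^k}$, we can choose $n_k\ge8$ such that $v_{q_kn_k}<2v_{n_k}$ and $n_{k+1}>q_kn_k$. Then
$$c_2v_{n_k}\le v_m\le2v_{n_k}/c_2,\qquad n_k\le m\le q_kn_k.\tag{15}$$
Put $L_k=\lceil kv_{n_k}\rceil$. Let the law of $\tau_i$ place mass $2^{-k-1}/L_k$ at $L_k$ for each $k\ge1$, and the remaining mass at 1. Then $\mathrm E\tau_i<2$. Let $U_i$ be uniform on $B$ and independent of $\tau_i$.

For $m=2^ln_k$, $1\le l\le4^k$, and $m/4<i\le m/2$, consider the event
$$\{\tau_i=L_k,\ U_i\in I_m(x)\}.$$
Each index $i$ is used at most once, so these events are independent. For large $k$, by **(P)** and (15), the probabilities attached to one value of $m$ add up to at least a constant times $2^{-k}/k$. There are $4^k$ such values of $m$. Hence infinitely many of the events occur, almost surely.

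For large $i$, the $i$th holding period ends before time $2i\le m$, by the strong law of large numbers. When the event occurs we therefore have
$$f_m(x)\ge\frac{L_k}{m\lambda(I_m(x))}.$$
By **(P)** and (15), this is at least a constant times $k$. ■

Thus, under **(H1)** and **(P)** and with $nh_n^d$ nondecreasing, the conclusion of Theorem 4.2 holds for all the sequences considered there if and only if **(H2)** holds. A lower bound $nh_n^d\ge n^\delta$ is not enough, since it allows $nh_n^d$ to be constant on intervals $[n,qn]$ with $q$ arbitrarily large.

Finally, the exceptional null set cannot be removed, even for a constant density. Fix $x_0$ interior to $B$, and take $C$ from **(P)**. Put $\tau(y)=1+\#\{n:|y-x_0|\le Ch_n\}$ on a small punctured ball around $x_0$, and $\tau(y)=1$ elsewhere. Give $U_i$ a density on $B$ proportional to $1/\tau$, and let $\tau_i=\tau(U_i)$.

Then $X_t$ is uniform on $B$, and holding periods with value in a set $A$ begin at rate $\int_A\tau^{-1}d\lambda$. For large $n$ we have $\tau\ge n$ almost everywhere on $I_n(x_0)$. This set is therefore visited by time $n$ with probability at most $2\lambda(I_n(x_0))$. So $f_n(x_0)\to0$ in probability, although the density equals 1 on $B$.
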